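\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist{topsep=0.5ex,itemsep=0.1ex}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Np}{N_{\mathrm p}}
\newcommand{\Nr}{N_{\mathrm r}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\nobpp}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\title{On the Approximation Threshold of Nash Welfare\\ under Ternary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study max Nash welfare (MNW) allocations of indivisible items when valuations are additive and every value is one of three fixed integers $0\le a<b<c$. Fitzsimmons, Viswanathan and Zick proved that this problem is APX-hard for every triple, with inapproximability factors below $1.00014$. Let $\rho$ be the best ratio achievable in polynomial time. For $a>0$ we show that
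\[
\ln\rho=\tfrac18\ln\tfrac ba+O\!\left(\ln^2\tfrac ba+\tfrac ac\right).
\]
The upper bound is unconditional. The lower bound assumes the Unique Games Conjecture and $\nobpp$. The approximation threshold is therefore $(b/a)^{1/8+o(1)}$ when $b/a\to1$ and $(b-a)c/a^2\to\infty$. Under the same two assumptions, we multiply the logarithm of their inapproximability factor by at least $27$ for every triple, and by $127$ when $c\le 2b$. For example, the factor becomes $1.006$ for $\{0,1,2\}$ and $1.079$ for $\{0,1,125\}$.
\end{abstract}

\section{Introduction}

In a fair allocation problem, indivisible \emph{items} are divided among \emph{agents} who disagree about what the items are worth. A standard way to balance fairness and efficiency is to maximize the \emph{Nash welfare}, the geometric mean of the agents' utilities. This is APX-hard for additive valuations \cite{lee}, so it is natural to restrict the values that an item can take.

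With values $0$ and $1$, an optimal allocation can be found in polynomial time \cite{bkv-binary}. The same is true of two positive values whose ratio is an integer or a half-integer \cite{akrami}. Fitzsimmons, Viswanathan and Zick \cite{fvz} showed that tractability ends there: the problem is APX-hard for any three values $0\le a<b<c$. Their theorem rules out an approximation scheme, but its factors are far from the guarantee of any known algorithm. We take up the quantitative question.

\begin{quote}
\emph{How well can Nash welfare be approximated for a given triple of values?}
\end{quote}

\subsection{Our Results}

Let $\rho(a,b,c)$ be the infimum of the ratios achieved by deterministic polynomial-time algorithms under $\{a,b,c\}$-valuations. Table~\ref{tab} summarizes our bounds. Unless stated otherwise, the lower bounds assume the Unique Games Conjecture (UGC), a proof of which was announced in a recent preprint \cite{ugt}. They also assume $\nobpp$, since our reduction is randomized.

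\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Values & Hardness in \cite{fvz} & Our hardness & Our algorithm\\
\midrule
$\{1,2,3\}$ & $1.00003$ & $\mathbf{1.0038}$ & \\
$\{0,1,2\}$ & $1.00004$ & $\mathbf{1.006}$ & \\
$\{0,1,3\}$ & $1.00013$ & $\mathbf{1.008}$ & \\
$\{1,2,100\}$ & $1.00013$ & $\mathbf{1.047}$ & \\
$\{0,1,125\}$ & $1.00013$ & $\mathbf{1.079}$ & \\
\midrule
$\frac ba\to1$, $\frac{(b-a)c}{a^2}\to\infty$ & $(b/a)^{1/2673+o(1)}$ & $(b/a)^{\mathbf{1/8}-o(1)}$ & $(b/a)^{\mathbf{1/8}+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\rho(a,b,c)$. The bounds of \cite{fvz} assume $\mathrm P\ne\mathrm{NP}$. Our hardness bounds assume UGC and $\nobpp$. The algorithm needs no assumption.}
\label{tab}
\end{table}

We first strengthen the hardness theorem for every triple. Let
\[
\beta=\min\left\{\frac{2b}{a+b},\ \frac{2c}{b+c}\right\}.
\]
The factor proved in \cite{fvz} is $\beta^{1/6096}$ when $c\le2b$, and is at most $\beta^{1/1336}$ when $c>2b$. We prove $\rho\ge\beta^{1/48}$ for all triples, together with a second bound that grows with $c/b$ (Theorem~\ref{thm:hard}). If one assumes only $\mathrm P\neq\mathrm{NP}$, the same allocation instance still gives $\rho\ge\beta^{1/1188}$ (Proposition~\ref{prop:np}).

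Next, we show that the second bound is asymptotically optimal when the two lower values are close and the top value is large. We give a local search algorithm (Theorem~\ref{thm:alg}) and conclude that, for all $0<a<b<c$,
\[
\ln\rho(a,b,c)=\frac18\ln\frac ba+O\!\left(\ln^2\frac ba+\frac ac\right)
\]
with an absolute implied constant (Theorem~\ref{thm:sharp}). For instance, $\rho(t,t+1,t^3)=1+\frac1{8t}+O(t^{-2})$. In this regime, rounding to two values and applying \cite{akrami} gives only $(b/a)^{1+o(1)}$. We do not determine the threshold when $a=0$ or when $b/a$ is bounded away from~$1$.

\subsection{Additional Related Work}

For general additive valuations, Barman et al.\ \cite{bkv} give a $1.45$-approximation, and Viswanathan \cite{v-alg} obtains a ratio slightly below $e^{1/e}$. Garg et al.\ \cite{ghm} prove NP-hardness of beating $\sqrt{8/7}\approx1.069$, and Viswanathan \cite{v-hard} raises this to $(81/65)^{1/3}\approx1.0761$ under UGC. Neither bound applies to a prescribed triple. Our bound for $\{0,1,125\}$ exceeds both. The egalitarian questions left open in \cite{fvz} are studied by Vu et al.\ \cite{vu}.

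Our reduction follows \cite{ghm,fvz,v-hard} in letting large items select a set of agents, so that small items wanted only by selected agents are wasted. Long codes were first used for allocation problems in \cite{v-hard}, and our noise test is the Max-Cut test of Khot et al.\ \cite{kkmo}. We make large items local, by restricting each to a Hamming ball of radius one. Reducing degrees by random sampling goes back to Trevisan \cite{trevisan}; see Buhai et al.\ \cite{buhai} for recent results on bounded-degree Max-Cut.

Our algorithm uses alternating paths of top-valued items, as in \cite{akrami}. It is a non-oblivious local search in the sense of Filmus and Ward \cite{fw}, and its exchange inequality resembles that of Lee et al.\ \cite{lmns} for submodular functions. We choose the potential function by multiplicative weights \cite{fs}.

\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $O$ of $m$ items. Agent $i$ has an additive valuation $v_i$. Under \emph{$\{a,b,c\}$-valuations}, $v_i(o)\in\{a,b,c\}$ for every agent $i$ and item $o$. The integers $a,b,c$ are fixed, and running times may depend on them arbitrarily. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $O$.

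\subsection{Nash Welfare and Approximation}

The Nash welfare of $X$ is $(\prod_i v_i(X_i))^{1/n}$, and an allocation that maximizes it is an \emph{MNW allocation}. An $\alpha$-approximation algorithm always returns at least $1/\alpha$ times the optimal Nash welfare. By \cite{bkv}, $1\le\rho(a,b,c)\le1.45$.

\subsection{Unique Games}

A \emph{unique game} consists of a bipartite graph $(V,W,E)$ without isolated vertices, a label set $[R]=\{1,\dots,R\}$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $\ell$ satisfies $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$. The \emph{value} of the game is the largest fraction of edges that one labeling satisfies. UGC \cite{khot} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

\section{Hardness for Every Triple: $0\le a<b<c$}

Let $H$ be the binary entropy function. For $d\ge2$, define $\theta_d\in(0,\frac14)$ by $H(2\theta_d)=1-\frac3{2d}$. Since $H(\frac1{24})<\frac14$, we have $\theta_2>\frac1{48}$. Pinsker's inequality gives $\theta_d\ge\frac14-0.361/\sqrt d$.

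\begin{theorem}\label{thm:hard}
Assume UGC and $\nobpp$. For all integers $0\le a<b<c$:
\begin{enumerate}[(a)]
\item $\rho(a,b,c)\ge\beta^{1/48}$.
\item For every integer $d$ with $2\le d<c/b$,
\[
\rho(a,b,c)\ge\Big(1-\theta_d\big(1-\max\{a/b,\ db/c\}\big)\Big)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

The first three rows of Table~\ref{tab} use part (a), and the next two use part (b) with $d=25$. We reduce from the following gap problem.

\begin{description}
\item[Name:] $(d,\varepsilon,\theta)$-Transversal Cover.
\item[Given:] A loopless $d$-regular multigraph $G$ on $2k$ nodes, and $k$ sets of nodes, called \emph{tokens}, that admit a system of distinct representatives. A \emph{transversal} is the set of $k$ representatives in such a system. It \emph{covers} the edges that it touches.
\item[Question:] Does some transversal leave at most $\varepsilon dk$ edges uncovered (yes), or does every transversal leave at least $\theta dk$ edges uncovered (no)?
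\end{description}

We use two facts about transversals. First, any set of nodes that represent distinct tokens extends to a transversal, by augmenting paths. Second, a transversal $S$ contains half of the nodes of a regular graph. The number of edges inside $S$ therefore equals the number of uncovered edges, and each is half the number of edges not cut by $S$.

\begin{lemma}\label{lem:gap}
Assume UGC. For all $d\ge2$ and $0<\varepsilon<\theta<\theta_d$, $(d,\varepsilon,\theta)$-Transversal Cover is NP-hard under randomized reductions.
\end{lemma}

The proof is in Appendix~\ref{app}. The next lemma turns the covering gap into a gap in Nash welfare by putting prices on the items.

\begin{lemma}\label{lem:price}
Let $d\ge2$. Suppose that $\pi\in[\ln(1+\frac bc),\ln2]$, $\lambda\ge0$ and $\alpha$ satisfy
\begin{equation}\label{eq:price}
\ln(bj+az)-\pi(j+z)\le\min\{\alpha+\lambda j,\ \ln(c/2)\}
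\end{equation}
for all integers $0\le j\le d$ and $z\ge0$. Put $\Lambda=\frac12\big(\ln(db)-\alpha-\pi d-\lambda(1-\theta)d\big)$. Then any approximation algorithm for MNW under $\{a,b,c\}$-valuations with ratio below $\exp(\Lambda-\varepsilon d\ln d)$ decides $(d,\varepsilon,\theta)$-Transversal Cover.
\end{lemma}

\begin{proof}
We build the following instance.
\begin{description}
\item[Items:] There is one item for each edge and one for each token.
\item[Agents:] There is one agent for each node. It values its incident edges at $b$, the tokens that contain it at $c$, and all other items at $a$.
\end{description}
Write $u_i$ for the utility of agent $i$.

($\Longrightarrow$) Let $S$ be a transversal that leaves at most $\varepsilon dk$ edges uncovered. Give each token to its representative. As $d\ge2$, Hall's theorem lets us choose a distinct incident edge for every node. Give each node outside $S$ its chosen edge and all of its edges to $S$, and allocate the rest arbitrarily. All but at most $2\varepsilon dk$ nodes outside $S$ get utility at least $db$, and the others get at least $b$. Hence
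\[
\frac1{2k}\sum_i\ln u_i\ge\frac12\big(\ln c+\ln(db)\big)-\varepsilon d\ln d .
\]

($\Longleftarrow$) Take any allocation in a no-instance. Let $S_0$ be the set of agents that hold an item they value at $c$, and mark one such token for each of them. Extend $S_0$ to a transversal $S$. There are $|S\setminus S_0|$ unmarked tokens. Charge every agent $\pi$ for each edge it holds and $\ln 2$ for each unmarked token it holds. The total charge is $\pi dk+|S\setminus S_0|\ln2$.

For $i\in S_0$, each edge multiplies the utility by at most $1+b/c$, and each unmarked token multiplies it by at most $2$. So $\ln u_i$ minus the charge is at most $\ln c$. An agent $i\notin S_0$ holds some number $j_i$ of incident edges, and otherwise only items of value $a$, each charged at least $\pi$. By \eqref{eq:price}, $\ln u_i$ minus the charge is at most $\ln(c/2)$ for $i\in S\setminus S_0$, and at most $\alpha+\lambda j_i$ for $i\notin S$. At least $\theta dk$ edges lie inside $S$, so $\sum_{i\notin S}j_i\le(1-\theta)dk$. Adding up,
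\[
\frac1{2k}\sum_i\ln u_i\le\frac12\big(\ln c+\alpha+\pi d+\lambda(1-\theta)d\big).
\]
The two bounds differ by $\Lambda-\varepsilon d\ln d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each part we choose prices for Lemma~\ref{lem:price}. We then apply Lemma~\ref{lem:gap} with $\varepsilon\to0$ and $\theta\to\theta_d$.

(a) Let $d=2$ and $\eta=\max\{a/b,b/c\}$, so that $\beta=2/(1+\eta)$. Take
\[
\pi=\ln(1+\eta),\qquad\lambda=\ln\beta,\qquad\alpha=\ln(b/2).
\]
For $j\in\{1,2\}$ and $z=0$, the left side of \eqref{eq:price} equals $\alpha+\lambda j$. It does not increase with $z$, because an item of value $a$ multiplies the utility by at most $1+\eta$. For $j=0$, we need $az\le\frac b2(1+\eta)^z$, which follows from $2\eta z\le(1+\eta)^z$. This last inequality holds for $z\le 1$ because $\eta<1$, and for $z\ge2$ because $(1+\eta)^z\ge(1+\eta z/2)^2$. Finally, $\alpha+2\lambda=\ln(2b)-2\pi\le\ln(c/2)$, since $(1+b/c)^2\ge4b/c$. So \eqref{eq:price} holds, and $\Lambda=\theta\ln\beta$.

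(b) Let $\eta=\max\{a/b,db/c\}<1$ and $U=d(1-\theta+\theta\eta)$. Take
\[
\pi=\eta/U,\qquad\lambda=(1-\eta)/U,\qquad\alpha=\ln(bU)-1 .
\]
As $\eta d\le U\le d$, we have $b/c\le\pi\le1/2$. The tangent to the logarithm at $bU$ gives
\[
\ln(bj+az)\le\alpha+\frac{j+\eta z}{U}=\alpha+\lambda j+\pi(j+z).
\]
With $x=j+z$, the left side of \eqref{eq:price} is also at most $\ln(bx)-bx/c\le\ln c-1$. So \eqref{eq:price} holds. Since $\pi d+\lambda(1-\theta)d=1$, we get $\Lambda=\frac12\ln(d/U)$.
\end{proof}

The same prices give a weaker bound that needs neither UGC nor randomization.

\begin{proposition}\label{prop:np}
If $\mathrm P\ne\mathrm{NP}$, then $\rho(a,b,c)\ge\beta^{1/1188}$ for all integers $0\le a<b<c$.
\end{proposition}

\begin{proof}
It suffices to show that $(2,0,\frac1{1188})$-Transversal Cover is NP-hard. We use the vertex cover gap of \cite{cc}, in the form used in \cite{fvz}. Given a cubic graph on $p$ vertices and an integer $s\in[p/2,p]$, it is NP-hard to distinguish whether there is a vertex cover of size $s$ or all vertex covers have size at least $\frac{100}{99}s$.

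Replace each vertex $v$ by a $6$-cycle that alternates between three \emph{ports}, one for each edge at $v$, and three other nodes, one of which we call $q_v$. For each edge, create a token consisting of its two ports. Add $p-s$ tokens equal to $\{q_v\}_v$. Then add tokens containing all nodes until there are $3p$ tokens. A transversal clearly exists.

Given a vertex cover of size $s$, take the ports of its vertices and the non-ports of all other vertices. This is a transversal that covers every edge of the cycles.

Conversely, let $S$ be a transversal. The vertices $v$ such that $q_v\notin S$ or some port of $v$ is in $S$ form a vertex cover. At most $s$ vertices have $q_v\notin S$. For every other vertex of this cover, $S$ does not alternate around its cycle, so the cycle has two uncut edges. In a no-instance, $S$ therefore leaves at least $s/99\ge p/198$ of the $6p$ edges uncovered.
\end{proof}

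\section{A Matching Algorithm: $0<a<b<c$}

For $b/a$ close to $1$ and $c$ large, Theorem~\ref{thm:hard}(b) gives a factor of about $(b/a)^{1/8}$. We now show that this exponent can be achieved.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ such that, for all integers $0<a<b<c$, MNW under $\{a,b,c\}$-valuations has a deterministic polynomial-time approximation algorithm with ratio at most
\[
\exp\left(\frac18\ln\frac ba+C\Big(\ln^2\frac ba+\frac ac\Big)\right).
\]
\end{theorem}

In the proof, we scale the values so that $a=1$ and write $b=1+\epsilon$. The notation $O(\cdot)$ hides absolute constants, whereas \emph{bounded} means bounded by a function of the three values. An item is \emph{heavy} for an agent who values it at $c$, and \emph{light} otherwise.

If $\epsilon>1/100$, the $1.45$-approximation suffices. If $c<1/\epsilon$, we replace $b$ by $1$ and $c$ by $\lfloor c\rfloor$ and solve the resulting instance exactly \cite{akrami}. This loses a factor $\exp(O(1/c))$. We may thus assume
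\[
\epsilon\le1/100,\qquad c\ge1/\epsilon,\qquad m\ge n .
\]
Our goal is to lose at most $n(\epsilon/8+O(\epsilon^2+1/c))$ in the sum of the logarithms of the utilities.

\subsection{The Structure of an Optimal Allocation}

Fix an MNW allocation $X^*$ with utilities $u_i$, and let $w=\min_iu_i\ge1$.

Suppose first that $w\ge c^2$. Maximize $\sum_i\ln(\text{utility of }i)$, to within an additive $1/c$, over the fractional allocations that give everyone at least $c^2$. This convex program has $X^*$ as a feasible point. Any fractional allocation can be rounded in polynomial time so that each agent loses at most the value of one item \cite{bd}. This costs a factor $1-1/c$, as required. From now on, assume $w<c^2$.

\begin{property}\label{p:size}
If $o\in X_i^*$, then $u_i\le v_i(o)(w+1)$. Hence every bundle has at most $B=\lfloor w\rfloor+1$ items, and an agent with a light item has utility at most $b(w+1)$.
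\end{property}

\begin{proof}
The inequality is clear if $u_i=w$. Otherwise, moving $o$ to an agent with utility $w$ does not help, so $(u_i-v_i(o))(w+1)\le u_iw$. For the bound on the size, take $o$ to be the least valuable item in the bundle.
\end{proof}

The \emph{base value} of a bundle is its value when every light item is counted as $1$. Let $q$ be the smallest base value in $X^*$, so that $q\le w\le bq$. Let $\tau$ be the least integer with $c\tau>b(w+1)$. If $\tau\ge2$, then
\begin{equation}\label{eq:tau}
\tau\le2(\tau-1)\le\frac{4bw}c\le\frac{5q}c .
\end{equation}

A \emph{$\tau$-matching} gives the agents disjoint sets of at most $\tau$ heavy items each. Compute a maximum one. Call an agent \emph{poor} if it can be reached by an alternating path from an agent with fewer than $\tau$ items, and \emph{rich} otherwise. Let $\Np$ and $\Nr$ be the sets of poor and rich agents, and let $\Op$ be the set of items that are heavy for some poor agent. By maximality, all of $\Op$ is matched to $\Np$, so the matching has size $|\Op|+\tau|\Nr|$. Consequently, \emph{every} maximum $\tau$-matching assigns all of $\Op$ to $\Np$ and gives $\tau$ items to each rich agent.

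\begin{property}\label{p:split}
In $X^*$, every item of $\Op$ is held by a poor agent for whom it is heavy. Poor agents hold at most $\tau$ heavy items, and rich agents hold only heavy items.
\end{property}

\begin{proof}
Let agent $i$ have $h_i$ heavy items in $X^*$, and keep $\min\{h_i,\tau\}$ of them. It suffices to show that the kept items form a maximum $\tau$-matching. Indeed, rich agents then have utility at least $c\tau$, so they hold no light items by Property~\ref{p:size}.

Suppose there is an augmenting path from an agent $i$ with $h_i<\tau$ to an item $o$ that was not kept, and let $j$ own $o$. Shifting items along the path gives $i$ an extra value $c$, costs $j$ the value $v_j(o)$, and has no other effect on utilities. In each of the following cases, we contradict the optimality of $X^*$.
\begin{itemize}
\item If $o$ is heavy for $j$, then $u_j-c\ge c\tau>u_i$, so the shift increases the Nash welfare.
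\item If $o$ is light for $j$ and $j=i$, then $i$ gains and nobody loses.
\item If $o$ is light for $j\ne i$ and $i$ holds a light item, pass that item to $j$. As $u_i\le2bw$, the product of utilities is multiplied by at least $(1+\frac{c-b}{2bw})(1-\frac\epsilon w)>1$.
\item Otherwise $u_i=ch_i$ with $1\le h_i<\tau$. The product is multiplied by at least $\frac\tau{\tau-1}(1-\frac bw)$, which exceeds $1$ by \eqref{eq:tau}.\qedhere
\end{itemize}
\end{proof}

The \emph{profile} of a poor agent is a triple $z=(h,x,y)$: the agent has $h$ heavy items and $x$ light items, of which $y$ have value $b$. The logarithm of its utility is
\[
\ell(h,x,y)=\ln\big(ch+x+\epsilon\min\{x,y\}\big).
\]
We use this formula for real arguments too, including $y>x$. The function $\ell$ is concave.

Put $D=b(bq+1)$. Let $Z$ be the set of integer profiles with
\[
0\le h\le\tau,\qquad0\le y\le x\le B,\qquad ch+x\ge q,\qquad\text{and either }x=0\text{ or }ch+x\le D .
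\]
By Properties~\ref{p:size} and~\ref{p:split}, the profile $z_i^*=(h_i^*,x_i^*,y_i^*)$ of each poor agent in $X^*$ lies in $Z$.

We say that light items are \emph{scarce} if $q<1/(10\epsilon)$, and \emph{plentiful} otherwise. In the scarce case, $D<q+2<c$. Then $\tau=1$, $q$ is an integer, and every profile in $Z$ has
\begin{equation}\label{eq:labels}
(h,x)\in\{(1,0),\ (0,q),\ (0,q+1)\}.
\end{equation}
We set $\kappa=1/(q+1)$ in the scarce case and $\kappa=0$ in the plentiful case. We also set $\lambda=1/(2-\kappa)$, so that $\lambda(1-\kappa)=1-\lambda$.

\subsection{Local Search}

The algorithm tries all values of $w$, of $q$, and of the number $m_{\mathrm r}$ of items held by rich agents in $X^*$. There are polynomially many choices, and it returns the best allocation that it encounters. We analyze the correct guess.

A \emph{state} consists of an integer profile $z_i=(h_i,x_i,y_i)$ for each poor agent and an integer $z_i=y_i$ for each rich agent, subject to the following conditions.
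\begin{enumerate}[(S1)]
\item All of $\Op$ can be assigned so that each poor agent $i$ gets $h_i\le\tau$ heavy items.
\item There are disjoint subsets of $O\setminus\Op$ that give each poor agent $y_i$ items of value $b$ and each rich agent $y_i$ heavy items.
\item $\sum_{i\in\Nr}y_i=m_{\mathrm r}$ and $\sum_{i\in\Np}x_i=m-|\Op|-m_{\mathrm r}$.
\item Rich agents have $1\le y_i\le B$. Poor agents have $0\le y_i\le x_i\le B$ and $ch_i+x_i\ge q/2$. In the scarce case, they also satisfy \eqref{eq:labels}.
\end{enumerate}
These conditions can be tested by network flows. Filling up the poor agents' bundles arbitrarily turns a state into an allocation whose sum of log-utilities is at least
\[
F(z)=\sum_{i\in\Np}\ell(z_i)+\sum_{i\in\Nr}\ln(cy_i).
\]
The allocation $X^*$ gives a state $z^*$, and $F(z^*)$ is the optimum.

An initial state is easy to find. Set $y_i=0$ for poor agents and serve the rich agents by a flow. In the scarce case, any $h$ satisfying (S1) leaves as many agents without a heavy item as $X^*$ does, so suitable $x_i$ exist. In the plentiful case, use a convex-cost flow to choose $h$ minimizing $\sum_{i\in\Np}(q-ch_i)^+$. This sum is at most $\sum_ix_i^*$, and $\lceil(q/2-ch_i)^+\rceil\le(q-ch_i)^+\le B$. So suitable $x_i$ exist again.

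The potential function depends on a distribution $\mu_i$ on $Z$ for each poor agent, which serves as a forecast of $z_i^*$. Define
\[
\bar\ell_i(h,x)=\E_{(\tilde h,\tilde x,\tilde y)\sim\mu_i}\,\ell(h,x,\tilde y),\qquad
\varphi_i=\begin{cases}\lambda\,\ell(h,x,y)+(1-\lambda)\,\bar\ell_i(h,x)&\text{if }i\in\Np,\\ \lambda\ln(cy)&\text{if }i\in\Nr.\end{cases}
\]
Each $\varphi_i$ is concave. Let $\delta=1/(c(B+\tau))$, and let $K$ be a sufficiently large bounded integer. A state is \emph{locally optimal} if no state that differs from it in at most $K$ agents increases $\sum_i\varphi_i(z_i)$ by more than $\delta$. Each $\varphi_i$ has a bounded range over the states, so local search finds such a state in polynomial time.

\begin{lemma}\label{lem:exchange}
Let $z$ be locally optimal. Let $g_i$ be the change in $\varphi_i(z_i)$ when only $y_i$ is replaced by $y_i^*$. Then
\[
\sum_{i\in N}\big(\varphi_i(z_i^*)-\varphi_i(z_i)+(1-\kappa)g_i\big)\le O(n/c).
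\]
\end{lemma}

\begin{proof}
We break the difference between $z$ and $z^*$ into small moves and add up their effects. If a move leaves a poor agent with $y_i>x_i$, we lower $y_i$ to $x_i$, which does not change the potential.

\medskip\noindent\textbf{Paths.}
Given two assignments of the same items, draw an arc from the old owner to the new owner of each item, and decompose the arcs into cycles and paths. Each path runs from an agent whose count falls to an agent whose count rises. Every agent is an end of as many paths as the absolute change in its count. Any subfamily of the paths can be applied, and this changes counts only at their ends.

Applied to (S1), this gives the \emph{heavy paths}. Apply it also to (S2), with a dummy agent that holds the unassigned items. Among these paths, by (S3), as many enter $\Nr$ from outside as leave $\Nr$, counting only their ends. Pair the entering paths with the leaving paths. Each pair, and each remaining path from (S2), is a \emph{transfer}. A transfer preserves $\sum_{\Nr}y_i$. It has at most two rich ends and at most two poor ends, and if it has two poor ends then one is a \emph{giver} and the other a \emph{taker}.

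Let $M_i=|y_i^*-y_i|$. For a transfer $e$, let $t_e$ be the sum of $g_i/M_i$ over its non-dummy ends $i$. There are at most $Bn$ transfers, $|t_e|\le2$, and $\sum_et_e=\sum_ig_i$. By concavity, applying $e$ alone raises the potential by at least $t_e$. Hence $s_e:=\delta-t_e\ge0$.

\medskip\noindent\textbf{Cells.}
Split each poor agent $i$ into $J_i=\max\{1,|h_i^*-h_i|\}$ \emph{copies}, one for each heavy path that ends at $i$ if there are any. Distribute its $M_i$ transfer ends among the copies as evenly as possible. Likewise, split $x_i^*-x_i$ into integer shares as evenly as possible. A \emph{cell} is either the pair of copies at the ends of a heavy path, or a single copy that lies on no heavy path.

\medskip\noindent\textbf{Groups.}
Given a partition of the cells into \emph{groups}, call a transfer \emph{cut} if it has two poor ends and they lie in different groups. We claim that there is a partition into groups of bounded size such that the shares in each group sum to zero and
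\begin{equation}\label{eq:cut}
\sum_{e\text{ cut}}s_e\le(1-\kappa)\sum_es_e+O(\delta n).
\end{equation}
We first form bounded \emph{pieces} that satisfy \eqref{eq:cut}. In the plentiful case, single cells will do.

In the scarce case, a cell with two agents contains one that currently has a heavy item, and that agent has $y_i=0$. So every cell contains the giver of at most $q+1=1/\kappa$ transfers. Among those of its transfers that have two poor ends, let the cell select one with the largest $s_e$. The unselected transfers with two poor ends carry at most a $1-\kappa$ fraction of $\sum_es_e$. The selected ones form a digraph on the cells with out-degree at most $1$ and degree at most $2B+1$. Each component with more than $1/\delta$ cells becomes a tree after at most one arc is deleted. Root each such tree, and repeatedly cut off a minimal rooted subtree with at least $1/\delta$ cells. In total we delete at most $2\delta n$ arcs and obtain pieces of bounded size. These satisfy \eqref{eq:cut}.

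The total share of a piece is an integer in $[-L,L]$ for some bounded $L$, and these totals sum to zero by (S3). Order the pieces so that all partial sums stay in $[-L,L]$. By the pigeonhole principle, some nonempty family of at most $2L+1$ pieces has sum zero. Make it a group and repeat. Merging preserves \eqref{eq:cut} because $s_e\ge0$. This proves the claim, and \eqref{eq:cut} gives
\begin{equation}\label{eq:cut2}
\sum_{e\text{ cut}}t_e\ge(1-\kappa)\sum_ig_i-O(n/c).
\end{equation}

\medskip\noindent\textbf{Moves.}
The move of a group applies its heavy paths, its shares, and every transfer with an end in the group. Each transfer without a poor end is a move of its own. Thus a cut transfer occurs in two moves, and every other transfer occurs in one. Each move changes a bounded number of agents, and we take $K$ to be at least this bound.

Consider a group and a poor agent $i$ with $j$ copies in it, and put $\xi=j/J_i$. Let $\nu M_i$ be the number of transfers whose end at $i$ is outside the group and whose other poor end is inside it (with $\nu=0$ if $M_i=0$). The move takes $z_i$ to
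\[
z_i+\xi(z_i^*-z_i)+\nu\,(0,0,y_i^*-y_i)+(0,e_1,e_2),
\]
where $|e_1|,|e_2|\le j$, and $e_1=e_2=0$ if $j\in\{0,J_i\}$.

The result of the move is a state. Conditions (S1)--(S3) hold by construction, and each coordinate stays between its values in $z$ and $z^*$. If $j\in\{0,J_i\}$, the new pair $(h,x)$ is that of $z_i$ or of $z_i^*$. Otherwise $\tau\ge J_i\ge2$, so we are in the plentiful case, and by \eqref{eq:tau} the new base value is at least $q/2+j\,(q/(2J_i)-1)\ge q/2$.

If $j\in\{0,J_i\}$, then $\xi+\nu\le1$, and concavity shows that $\varphi_i$ rises by at least
\begin{equation}\label{eq:gain}
\xi\big(\varphi_i(z_i^*)-\varphi_i(z_i)\big)+\nu g_i .
\end{equation}
If $0<j<J_i$, put $\nu'=\min\{\nu,1-\xi\}$. Since the new $y$ lies between $y_i$ and $y_i^*$, we have $(\nu-\nu')M_i\le j$. Apply concavity with the weights $\xi$, $\nu'$ and $1-\xi-\nu'$. On the region $ch+x\ge q/2$, the function $\varphi_i$ is $O(1/q)$-Lipschitz in $x$ and $y$. So \eqref{eq:gain} holds up to an error $O(j/q)$. Over all groups, these errors sum to $O(\tau/q)=O(1/c)$ by \eqref{eq:tau}.

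For a rich agent $i$, concavity shows that a move raises $\varphi_i$ by at least $g_i/M_i$ for each of its transfers that the move applies. Also $g_i=\varphi_i(z_i^*)-\varphi_i(z_i)$ for such an agent.

Now sum over all moves. For each poor agent, the weights $\xi$ sum to $1$, and the numbers $\nu M_i$ sum to the number of its cut transfers. The total gain is therefore at least
\[
\sum_i\big(\varphi_i(z_i^*)-\varphi_i(z_i)\big)+\sum_{e\text{ cut}}t_e-O(n/c).
\]
There are at most $(\tau+B)n$ moves, and each gains at most $\delta$. Together with \eqref{eq:cut2}, this proves the lemma.
\end{proof}

\subsection{Choosing the Forecasts}

Given the forecasts and a locally optimal state $z$, define for each poor agent $i$ and each $(h,x,y)\in Z$
\[
r_i(h,x,y)=\big[\ell(h,x,y)-\bar\ell_i(h,x)\big]+\big[\bar\ell_i(h_i,x_i)-\ell(h_i,x_i,y)\big].
\]
The algorithm can compute these numbers, and they lie in $[-2\epsilon,2\epsilon]$. Recall that $\lambda(1-\kappa)=1-\lambda$. The summand of a poor agent in Lemma~\ref{lem:exchange} is then $\ell(z_i^*)-\ell(z_i)-(1-\lambda)r_i(z_i^*)$, and that of a rich agent is $\ln y_i^*-\ln y_i$. Hence
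\begin{equation}\label{eq:loss}
F(z^*)-F(z)\le(1-\lambda)\sum_{i\in\Np}r_i(z_i^*)+O(n/c).
\end{equation}
The next lemma bounds the right side in the case where $z_i^*$ is drawn from the forecast.

\begin{lemma}\label{lem:cov}
For every distribution $\mu_i$ on $Z$ and every state $z$, we have $(1-\lambda)\,\E_{\mu_i}r_i\le\epsilon/8+\epsilon^2$.
\end{lemma}

\begin{proof}
The second bracket in $r_i$ has mean zero. For the first, note that $\ell(h,x,y)-\ell(h,x,0)$ is within $\epsilon^2/2$ of $\epsilon\min\{x,y\}/(ch+x)$. Writing $\min\{x,y\}=\sum_{s\ge1}\ind[x\ge s]\ind[y\ge s]$, we obtain $\E_{\mu_i}r_i\le\epsilon\,\Gamma+\epsilon^2$, where
\[
\Gamma=\sum_{s\ge1}\Cov_{\mu_i}\left(\ind[y\ge s],\ \frac{\ind[x\ge s]}{ch+x}\right).
\]

\noindent\textbf{Case 1: light items are plentiful.}
Only the terms with $s\le D$ are nonzero. Each is at most $1/(4q)$, since the two variables lie in $[0,1]$ and $[0,1/q]$. As $q\ge1/(10\epsilon)$,
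\[
\Gamma\le\frac{D}{4q}=\frac{b^2+b/q}4\le\frac14+\frac{13}4\epsilon .
\]
Here $1-\lambda=\frac12$, so $(1-\lambda)\E_{\mu_i}r_i\le\epsilon/8+3\epsilon^2$.

\noindent\textbf{Case 2: light items are scarce.}
By \eqref{eq:labels}, the second variable equals $\kappa\ind[x\ge q]+\frac\kappa q\ind[x=q]$ for $s\le q$, and $\kappa\ind[x=q+1]$ for $s=q+1$. Let $p_1=\Pr[x=q]$, $p_2=\Pr[x=q+1]$ and $p=p_1+p_2$. Any two events satisfy $\Cov(\ind_A,\ind_{A'})\le\Pr[A'](1-\Pr[A'])$, so
\[
\Gamma\le(1-\kappa)p(1-p)+\kappa p_1(1-p_1)+\kappa p_2(1-p_2)\le p-\Big(1-\frac\kappa2\Big)p^2\le\frac1{2(2-\kappa)} .
\]
Therefore $(1-\lambda)\Gamma\le\frac{1-\kappa}{2(2-\kappa)^2}\le\frac18$.

Case 1 gives the error term $3\epsilon^2$ in place of the stated $\epsilon^2$. The lemma is thus proved with the bound $\epsilon/8+3\epsilon^2$, and only this weaker bound is used below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
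Run the local search for $T$ rounds. Each poor agent starts with the uniform forecast and updates it by multiplicative weights, using the vector $r_i$ of the current round as its reward. The regret bound of \cite{fs} holds for arbitrary, adaptively chosen rewards in $[-1,1]$. It gives
\[
\frac1T\sum_{t=1}^Tr_i^{(t)}(z_i^*)\le\frac1T\sum_{t=1}^T\E_{\mu_i^{(t)}}r_i^{(t)}+O\Big(\sqrt{\ln|Z|/T}\Big).
\]
Since $|Z|$ is bounded, a bounded $T$ makes the last term at most $1/c$, and bounded numerical precision suffices throughout. Average \eqref{eq:loss} over the rounds and apply Lemma~\ref{lem:cov}. In some round,
\[
F(z^*)-F(z)\le n\big(\epsilon/8+O(\epsilon^2+1/c)\big).
\]
As $\ln b=\epsilon+O(\epsilon^2)$, the theorem follows.
\end{proof}

Combining the algorithm with the hardness result gives the threshold.

\begin{theorem}\label{thm:sharp}
Assume UGC and $\nobpp$. For all integers $0<a<b<c$,
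\[
\ln\rho(a,b,c)=\frac18\ln\frac ba+O\!\left(\ln^2\frac ba+\frac ac\right),
\]
where the implied constant is absolute. In particular, $\rho(a,b,c)=(b/a)^{1/8+o(1)}$ when $b/a\to1$ and $(b-a)c/a^2\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:alg}. If $b>2a$ or $c<8a$, the lower bound follows from $\rho\ge1$. Otherwise, let $\epsilon=b/a-1$ and apply Theorem~\ref{thm:hard}(b) with $d=\lfloor ac/b^2\rfloor$. Then $d\ge\max\{2,c/(8a)\}$ and $db/c\le a/b$, so
\[
\ln\rho\ge\frac{\theta_d}2\Big(1-\frac ab\Big)\ge\frac\epsilon8-O\big(\epsilon^2+\epsilon\sqrt{a/c}\,\big).
\]
It remains to note that $2\epsilon\sqrt{a/c}\le\epsilon^2+a/c$.
\end{proof}

\section{Conclusions and Future Work}

Under UGC and $\nobpp$, we have raised the inapproximability factors of \cite{fvz} for every triple. We have also identified the threshold asymptotically when the two lower values are close and the top value is large.

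Three questions remain. The first is the threshold for a fixed ratio $b/a$, and for $a=0$. As $c\to\infty$, the bound of Theorem~\ref{thm:hard}(b) tends to $\sqrt{4b/(3b+a)}$, and our algorithm matches this only to first order in $b/a-1$. The second is the threshold for small triples such as $\{0,1,2\}$, where the union bound in Appendix~\ref{app} is probably not tight. The third is whether Lemma~\ref{lem:gap} can be derandomized with the same constants.

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app}

We use standard Fourier notation on $Q=\{-1,1\}^R$ \cite{od}. Write $f=\sum_{A\subseteq[R]}\hat f(A)\chi_A$ and $\Inf_i^{\le K}(f)=\sum_{A\ni i,\,|A|\le K}\hat f(A)^2$. If $\E f^2\le1$, these influences sum to at most $K$. Bonami's lemma states that $\E g^4\le9^K(\E g^2)^2$ whenever $g$ has degree at most $K$.

We may assume that $\varepsilon=1/M$ for an integer $M\ge3$. Let $\mathrm{KL}$ denote binary relative entropy, in bits. Since $\theta<\theta_d$, we have $d\cdot\mathrm{KL}(2\theta\,\|\,\frac12)=d(1-H(2\theta))>\frac32$. Fix $\xi>0$ such that $2\theta<\frac12-2\xi$ and
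\begin{equation}\label{eq:kl}
d\cdot\mathrm{KL}\big(2\theta\,\big\|\,\tfrac12-2\xi\big)\ge\tfrac32+2\xi .
\end{equation}
Choose $K$ with $(1-2\varepsilon)^K\le\xi$, then $\sigma>0$ with $2(9^KK\sigma)^{1/4}\le\xi$, and put $\sigma'=\xi^2\sigma/K$. Take a unique game from UGC with $\zeta=\min\{\varepsilon/2,\ \xi\sigma\sigma'/K^2\}$. Finally, let $L\ge2/\xi$ be a constant multiple of $2M^R$ such that $2\log_2(dL+1)\le\xi L$.

\begin{description}
\item[Nodes:] For each $u\in V\cup W$ and $x\in Q$, create a \emph{cloud} $C(u,x)$ of $L\deg(u)$ nodes. Each side has $k=L2^R|E|$ nodes.
\item[Tokens:] For $v\in V$, pair the nodes of $C(v,x)$ with those of $C(v,-x)$, and make each pair a token. For $w\in W$ and $y\in Q$, create $L\deg(w)/2$ tokens \emph{centered} at $y$. Each of these is the union of the clouds $C(w,y')$ with $y'$ at Hamming distance at most $1$ from $y$. There are $k$ tokens in all.
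\item[Edges:] Consider the following experiment. Choose $e=(v,w)\in E$ and $x\in Q$ uniformly. Independently for each $i$, set $y_{\pi_e(i)}=-x_i$ with probability $1-\varepsilon$, and $y_{\pi_e(i)}=x_i$ otherwise. For each outcome, create $dk\Pr[(e,x,y)]$ edges between $C(v,x)$ and $C(w,y)$. This number is an integer, and every cloud $C$ receives exactly $d|C|$ edge ends. Independently for each cloud, distribute these ends uniformly at random, $d$ to a node.
\end{description}
Only the last step is random, and it does not affect which sets are transversals.

\medskip
($\Longrightarrow$) For any labeling $\ell$, let $S_\ell$ be the union of the clouds $C(u,x)$ with $x_{\ell(u)}=1$. It contains one node of each pair. A cloud $C(w,y)\subseteq S_\ell$ can represent the tokens centered at $y$ and those centered at $y$ with coordinate $\ell(w)$ flipped. So $S_\ell$ is a transversal. If $\ell$ satisfies a $1-\zeta$ fraction of the game's edges, then $S_\ell$ leaves at most an $\varepsilon/2+\zeta\le\varepsilon$ fraction of the edges uncovered.

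\medskip
($\Longleftarrow$) Suppose that the game has value at most $\zeta$. For a transversal $S$, define
\[
f_u(x)=2\,\frac{|S\cap C(u,x)|}{|C(u,x)|}-1\in[-1,1].
\]

\begin{property}\label{p:lock}
Let $w\in W$, and let $\phi:Q\to\mathbb R$ have degree at most $K$, $\E\phi^2\le1$, and all influences at most $\sigma$. Then $|\E[f_w\phi]|\le\xi$.
\end{property}

\begin{proof}
Choose one of the tokens of $w$ uniformly. Let $y$ be its center, and let its representative lie in $C(w,y')$. Then $y$ is uniform, $y'$ has density $1+f_w$ with respect to the uniform distribution, and the two differ in at most one coordinate. With $D_i$ the discrete derivative, Bonami's lemma gives
\[
|\E[f_w\phi]|=|\E[\phi(y')-\phi(y)]|\le2\,\E\max_i|D_i\phi|\le2\Big(\sum_i\E(D_i\phi)^4\Big)^{1/4}\le2(9^KK\sigma)^{1/4}\le\xi .\qedhere
\]
\end{proof}

\begin{property}\label{p:corr}
In the experiment that defines the edges, $\E[f_v(x)f_w(y)]\ge-4\xi$.
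\end{property}

\begin{proof}
Let $I_v=\{i:\Inf_i^{\le K}(f_v)>\sigma\}$ and $I_w=\{i:\Inf_i^{\le K}(f_w)>\sigma'\}$. These lists have sizes at most $K/\sigma$ and $K/\sigma'$. Label each vertex by a random member of its list, if the list is nonempty. An edge with $\pi_e(I_v)\cap I_w\ne\emptyset$ is satisfied with probability at least $\sigma\sigma'/K^2$. So such edges make up at most a $\zeta K^2/(\sigma\sigma')\le\xi$ fraction of $E$.

For any other edge $e$, split the sum
\[
\E[f_v(x)f_w(y)\mid e]=\sum_A(2\varepsilon-1)^{|A|}\hat f_v(A)\hat f_w(\pi_e(A))
\]
into three parts. By Cauchy--Schwarz, the sets with $|A|>K$ contribute at most $\xi$ in absolute value. The sets with $|A|\le K$ that meet $I_v$ contribute at most
\[
\Big(\sum_{i\in I_v}\Inf_{\pi_e(i)}^{\le K}(f_w)\Big)^{1/2}\le(K\sigma'/\sigma)^{1/2}=\xi .
\]
The remaining sets contribute $\E[f_w\phi]$, where
\[
\phi=\sum_{|A|\le K,\ A\cap I_v=\emptyset}(2\varepsilon-1)^{|A|}\hat f_v(A)\chi_{\pi_e(A)} .
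\]
Property~\ref{p:lock} bounds this by $\xi$ as well.
\end{proof}

Now fix $S$, and mark the edge ends that land in $S$. In a cloud $C=C(u,x)$, the marked ends form a uniformly random set of size $d|S\cap C|$. Compare this with the \emph{independent model}, in which each end in $C$ is marked independently with probability $(1+f_u(x))/2$. The true distribution is the independent model conditioned on the number of marks in every cloud being equal to its mean. An integer mean of a binomial distribution is a mode, so this condition has probability at least
\[
\prod_C\frac1{d|C|+1}\ge(dL+1)^{-2k/L}\ge2^{-\xi k}.
\]

In the independent model, the $dk$ edges are uncut independently. An edge between $C(v,x)$ and $C(w,y)$ is uncut with probability $(1+f_v(x)f_w(y))/2$, and by Property~\ref{p:corr} these probabilities average at least $\frac12-2\xi$. By the relative-entropy form of Hoeffding's inequality \cite{hoeffding} and \eqref{eq:kl}, the probability that at most $2\theta dk$ edges are uncut is at most $2^{-(3/2+2\xi)k}$. Under the true distribution, it is therefore at most $2^{-(3/2+\xi)k}$.

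A transversal contains one node from each of the $k/2$ pairs and a subset of the other $k$ nodes, so there are at most $2^{3k/2}$ transversals. With probability at least $1-2^{-\xi k}\ge\frac34$, every transversal thus leaves more than $2\theta dk$ edges uncut, and hence more than $\theta dk$ edges uncovered. \qed

\end{document}
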